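# Diffusion Generation of Manifold Data without the Normal Score: A Branching Reverse SDE and the Sharp Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Euclidean diffusion model is trained on data that lie on a submanifold, the normal component of the score blows up at small noise. Liu, Zhang and Li proposed to stop training this component below a noise level $c$, and left open how to run a reverse SDE with the resulting model. We construct such a sampler and determine how large $c$ may be. The missing normal drift acts on the posterior distribution as a replicator equation, so it can be undone by letting the reverse SDE branch and selecting among the offspring. The sampler applies to every compactly supported distribution on a manifold of reach $\tau$ and effective dimension $k$, and below $c$ it needs only a mean-square bound on the tangential error. At fixed accuracy, discarding the normal component multiplies the cost and the score error by $\exp(O(k^2c^2/\tau^2))$. We prove that in the worst case every sampler suffers an error amplification of this order. Polynomial accuracy in training therefore suffices precisely when $c=O(\tau\sqrt{\log k}/k)$.

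## 1 Introduction

Diffusion models generate samples by simulating a reverse SDE whose drift is a learned score [2]. Their convergence theory shows that a small mean-square error in the whole score suffices for essentially any data distribution [3–6]. For data on a submanifold $\mathcal M\subset\mathbb R^n$, however, the score is badly scaled at small noise. Its normal component diverges and can dominate the training loss.

Liu, Zhang and Li [1] analyzed this imbalance and introduced Tango-DM, which trains only the tangential component once the noise level falls below a threshold $c$. They sample with annealed Langevin dynamics on $\mathcal M$, justified through its invariant distribution, and they pose the design of a reverse-SDE sampler as an open problem.

Behind this problem lies a more basic question: *does the normal score have to be learned at all?* On an affine subspace it does not, because it is known explicitly [7]. On a curved manifold it depends on the unknown distribution, and a tangential loss gives no direct control of it.

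**Our work.** We show that the normal score can be replaced by computation at sampling time, and we find the price of doing so. Our sampler follows the learned tangential drift and occasionally splits into three copies. Each copy produces a point of $\mathcal M$, and the third point is used to choose between the first two. The method uses the trained network, nearest-point projections and tangent planes. It needs no retraining, derivatives of the network, geodesics or heat kernel.

The paper makes three contributions.

- We identify the effect of the missing drift as a replicator term, which a three-sample selection rule reproduces exactly (Lemma 3.2). Without a correction, the reverse SDE is biased even on a circle with exact scores (Proposition 3.1).
- We prove an end-to-end guarantee in terms of the Tango-DM training loss (Theorem 5.1). It assumes no density, smoothness or mixing property of the data, and has no explicit dependence on $n$. It follows from a theorem for arbitrary fields of affine planes (Theorem 4.1).
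- We prove a matching lower bound on the error amplification, valid for all samplers regardless of running time (Theorem 5.2).

## 2 Background and preliminaries

### 2.1 Diffusion models

Let $Z\sim\mu$ with $|Z|\le r_0$, and let $p_\sigma$ be the density of $X_\sigma=Z+\sigma\xi$, where $\xi\sim\mathcal N(0,I_n)$ is independent of $Z$. We use the precision $u=\sigma^{-2}$ as time. Define
$$\nu_{u,y}(dz)\propto e^{\langle y,z\rangle-u|z|^2/2}\mu(dz),\qquad m(u,y)=\int z\,\nu_{u,y}(dz).$$
Then $\nu_{u,ux}$ is the law of $Z$ given $X_\sigma=x$, and Tweedie's formula reads $\sigma^2\nabla\log p_\sigma(x)=m(u,ux)-x$.

Let $Y_u=uZ+W_u$ for an independent Brownian motion $W$. The law of $Z$ given $(Y_v)_{v\le u}$ is $\nu_{u,Y_u}$, and
$$dY_u=m(u,Y_u)\,du+dB_u \tag{1}$$
for a Brownian motion $B$. This is the variance-exploding reverse SDE for $Y_u/u$, written as a stochastic localization process [8].

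For bounded $f$, the function $F(u,y)=\nu_{u,y}(f)$ is a ratio of two solutions of the backward heat equation. Hence
$$\partial_uF+m\cdot\nabla F+\tfrac12\Delta F=0,\qquad \nabla F=\operatorname{Cov}_{\nu_{u,y}}(f,z). \tag{2}$$

A *grid* is a sequence $u_j=(1+\gamma)^ju_0$, $0\le j\le K$, with $0<\gamma\le1$. We write $\sigma_j=u_j^{-1/2}$ and $\Delta_j=u_{j+1}-u_j=\gamma u_j$.

Errors are measured at a resolution $\eta>0$ by
$$\mathsf W_\eta(\nu,\nu')=\inf\mathbb E\min\{1,|V-V'|/\eta\}=\sup_f\,\big(\nu(f)-\nu'(f)\big).$$
The infimum is over couplings $(V,V')$, and the supremum is over $\eta^{-1}$-Lipschitz functions with values in $[0,1]$. This metric increases as $\eta$ decreases. It dominates the total variation distance between the two laws after convolution with $\mathcal N(0,\eta^2I)$, so it implies the usual early-stopping guarantee.

### 2.2 Manifolds and notation

Let $\mathcal M$ be a $d$-dimensional $C^2$ submanifold without boundary that is a closed subset of $\mathbb R^n$, with $d\ge1$ and reach at least $\tau$. By [9, Theorem 4.18], the reach condition is equivalent to
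$$\operatorname{dist}(z,\,y+T_y\mathcal M)\le\frac{|z-y|^2}{2\tau}\qquad(y,z\in\mathcal M). \tag{3}$$
Let $\pi:\mathbb R^n\to\mathcal M$ be a measurable choice of nearest point. The *effective dimension* is
$$k=\max\Big\{d,\ \sup_{z\in\mathcal M}\Big(\mathbb E\sup_{y\in\mathcal M\setminus\{z\}}\frac{\langle\xi,y-z\rangle}{|y-z|}\Big)^2\Big\}.$$
Always $d\le k\le n$. If $\mathcal M$ is covered by $N$ balls of radius $\tau/4$ centered on it, then $k=O(d+\log N)$; see Appendix B. Any upper bound for $k$ may be used in its place.

### 2.3 The tangential loss

Given a threshold $c>0$, set
$$A_\sigma(x)=\mathbb R^n\quad(\sigma\ge c),\qquad A_\sigma(x)=\pi(x)+T_{\pi(x)}\mathcal M\quad(\sigma<c). \tag{4}$$
Let $\pi_\sigma(x)$ be the orthogonal projection of $x$ onto $A_\sigma(x)$, and let $P_\sigma(x)$ be the orthogonal projector onto the direction of this plane. Thus $P_\sigma(x)(x-\pi_\sigma(x))=0$, and $\pi_\sigma=\pi$ for $\sigma<c$. A subscript $j$ stands for $\sigma_j$.

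For a measurable network $s(x,\sigma)\in\mathbb R^n$, define
$$\ell(\sigma)=\sigma^2\,\mathbb E\big|P_\sigma(X_\sigma)\big(s(X_\sigma,\sigma)-\nabla\log p_\sigma(X_\sigma)\big)\big|^2,\qquad \varepsilon^2=\gamma\sum_{j<K}\ell(\sigma_j). \tag{5}$$
The quantity $\ell(\sigma)$ is the excess risk in the Tango-DM objective [1, Algorithm 1], with weight $\sigma^2$ and the nearest-point extension of the tangent projector. The sum $\varepsilon^2$ discretizes $\int\ell\,d\log\sigma^2$. Below $c$, the normal component of $s$ is unconstrained.

## 3 Effect of the missing normal component

Define the available denoiser and the normal residual by
$$D_j(x)=\pi_j(x)+\sigma_j^2P_j(x)s(x,\sigma_j),\qquad g_j(x,z)=(I-P_j(x))(z-\pi_j(x)).$$
Note that $|g_j(x,z)|=\operatorname{dist}(z,A_j(x))$. If $s$ is exact, Tweedie's formula gives
$$\mathbb E[Z\mid X_{\sigma_j}=x]=D_j(x)+\mathbb E[g_j(x,Z)\mid X_{\sigma_j}=x].$$

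The obvious approach is to drop the last term. This *plain sampler* starts from $Y_{u_0}\sim\mathcal N(0,u_0I)$, follows
$$dY_u=D_j(Y_{u_j}/u_j)\,du+dB_u,\qquad u_j\le u<u_{j+1}, \tag{6}$$
and returns $\pi_K(Y_{u_K}/u_K)$. It replaces the normal score by the singular term $(\pi(x)-x)/\sigma^2$ found in [1]. Neither better training nor smaller steps can remove its bias.

**Proposition 3.1.** *There is an absolute constant $C$ with the following property. Let $\mathcal M\subset\mathbb R^2$ be a circle of radius $\tau$, and let $c\le\tau/C$. There is a two-point law $\mu$ on $\mathcal M$ such that, with exact scores, the output law $\hat\mu$ of the plain sampler satisfies*
$$\liminf\ \mathsf W_c(\hat\mu,\mu)\ge\frac{c^2}{C\tau^2}$$
*along every sequence of grids with $\sigma_0\to\infty$, $\sigma_K\to0$ and $\gamma^2K\to0$.*

The proof is in Appendix C.

The bias has a useful structure. Suppose that $Y$ has drift $m-h$, where $h=\nu_{u,Y_u}(g)$ is the omitted term. Since $h$ is normal, $\langle h,z\rangle$ and $\langle h,g(z)\rangle$ differ by a constant. By (2) and Itô's formula,
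$$d\nu_{u,Y_u}(f)=-\operatorname{Cov}_{\nu_{u,Y_u}}\big(f,\langle h,g\rangle\big)\,du+d(\text{martingale}). \tag{7}$$
The covariance is the right-hand side of the replicator equation with payoff $\langle g(z),g(z')\rangle$. By (3), the residual is typically $O(k/(\tau u))$, and the payoff is *quadratic* in it. Its integral over $u\ge c^{-2}$ is therefore finite, of order $(kc/\tau)^2$. The next lemma produces this term using samples alone.

**Lemma 3.2.** *Let $R>0$, and let $\bar g:\mathbb R^n\to\mathbb R^n$ be measurable with $|\bar g|\le R$. Given independent $z_1,z_2,z_3\sim\nu$, return $z_1$ with probability*
$$\alpha=\frac12+\frac{\langle\bar g(z_3),\,\bar g(z_1)-\bar g(z_2)\rangle}{4R^2}, \tag{8}$$
*and otherwise return $z_2$. Let $\mathcal S\nu$ be the law of the result, and put $h=\nu(\bar g)$. Then, for bounded $f$,*
$$2R^2\big((\mathcal S\nu)(f)-\nu(f)\big)=\operatorname{Cov}_\nu\big(f,\langle h,\bar g\rangle\big).$$

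*Proof.* By Cauchy–Schwarz, $\alpha\in[0,1]$. Averaging over $z_3$ gives
$$(\mathcal S\nu)(f)=\nu(f)+\frac{1}{4R^2}\,\mathbb E\big[(f(z_1)-f(z_2))\langle h,\bar g(z_1)-\bar g(z_2)\rangle\big].$$
The expectation equals twice the covariance. ∎

## 4 Method

### 4.1 The branching reverse SDE

Fix radii $R_j\ge0$. Let $\bar g_j(x,z)$ be the projection of $g_j(x,z)$ onto the ball of radius $R_j$ centered at the origin.

> **Algorithm 1.**
>
> 1. Start one particle at $Y_{u_0}\sim\mathcal N(0,u_0I)$.
> 2. At time $u_j$, $j<K$, each particle records $x=Y_{u_j}/u_j$ and evaluates $D_j(x)$. It follows (6) until time $u_{j+1}$.
> 3. During this interval, each particle splits at rate $2R_j^2$ into three particles. They inherit $(Y_u,x)$ and then evolve independently.
> 4. At time $u_K$, each particle returns $\pi_K(Y_{u_K}/u_K)$.
> 5. Pass the values from the leaves to the root. A split in interval $j$, with recorded point $x$, receives $z_1,z_2,z_3$ from its children. It returns $z_1$ or $z_2$ by rule (8), with $\bar g=\bar g_j(x,\cdot)$ and $R=R_j$.
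> 6. Output the value at the root. Denote its law by $\hat\mu$.

All increments are Gaussian and all rates are piecewise constant, so the algorithm can be simulated exactly. The network evaluations take $K$ parallel rounds.

### 4.2 A guarantee for arbitrary planes

The algorithm and the loss (5) make sense for any measurable fields of affine planes $A_j(x)$. These may come from another extension of the tangent projector, or be learned from data. The following theorem does not require a manifold.

**Theorem 4.1.** *Suppose that $\mathbb E|Z-\mathbb E[Z\mid X_{\sigma_j}]|^2\le b\sigma_j^2$ for $j<K$, and that $\mathbb E|Z-\pi_K(X_{\sigma_K})|^2\le b\sigma_K^2$. Put*
$$\rho=\sum_{j<K}\Delta_jR_j^2,\qquad \rho'=\sum_{j<K}\Delta_jR_j,\qquad \kappa^2=\sum_{j<K}\Delta_j\,\mathbb E\big(\operatorname{dist}(Z,A_j(X_{\sigma_j}))-R_j\big)_+^2 .$$

1. *Algorithm 1 makes at most $Ke^{4\rho}$ network evaluations in expectation.*
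2. *For every $\eta>0$,*
$$\mathsf W_\eta(\hat\mu,\mu)\le\frac{r_0}{\sigma_0}+5e^{9\rho+2\eta\rho'}\Big(\varepsilon+\kappa+\sqrt{b\gamma(1+\gamma K)}+\frac{\sqrt b\,\sigma_K}{\eta}\Big). \tag{9}$$

The proof is in Appendix A. Taking all $R_j=0$ gives the plain sampler, for which $\kappa$ measures the whole normal residual. With branching, only the tail beyond $R_j$ contributes an additive error.

## 5 Generation on manifolds

### 5.1 Convergence

We return to the planes (4).

**Theorem 5.1.** *There is an absolute constant $C$ such that the following holds. Let $0<\delta\le1/2$ and $0<\eta\le c\le r_0$. Put*
$$k_\delta=k+\log(1/\delta),\qquad \Theta=(k_\delta c/\tau)^2,$$
*and assume $c\le\tau/\sqrt{Ck_\delta}$. Take $R_j=36k_\delta\sigma_j^2/\tau$ if $\sigma_j<c$, and $R_j=0$ otherwise. There is a grid, depending only on $k,\tau,c,r_0,\delta,\eta$, with the following properties for every network $s$ and every law $\mu$ on $\mathcal M\cap\{|z|\le r_0\}$.*

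1. *The output of Algorithm 1 lies on $\mathcal M$, and*
$$\mathsf W_\eta(\hat\mu,\mu)\le\delta+15e^{C\Theta}\varepsilon .$$
2. *The expected number of network evaluations is at most*
$$Ce^{C\Theta}\,\frac{k}{\delta^2}\log^2\frac{kr_0}{\delta\eta}.$$

The grid and the proof are given in Appendix B. For $c=O(\tau/k_\delta)$, the expected number of particles is bounded and the score error is amplified by a constant. The cost is then $\tilde O(k/\delta^2)$, the same order as in the analysis of [5] with the full score.

For fixed $\mathcal M$ and small $c$, the theorem allows $\delta$ to be exponentially small in $\tau^2/c^2$. By Proposition 3.1, the plain sampler cannot in general go below order $c^2/\tau^2$.

### 5.2 Optimality of the threshold

The exponential factor in the error cannot be removed by a better sampler.

**Theorem 5.2.** *There is an absolute constant $C$ such that the following holds. Let $d\ge2$, and suppose that $\Theta_0=(dc/\tau)^2$ satisfies $C\log d\le\Theta_0\le d$. Then there exist a connected $d$-dimensional $C^\infty$ manifold $\mathcal M\subset\mathbb R^n$ of reach at least $\tau$ with $n\le2d$, two laws $\mu_\pm$ on $\mathcal M$, and a single network $s$ with these properties.*

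1. *Both laws have smooth densities on $\mathcal M$, supported in $\{|z|\le Cc\sqrt d\}$. Their supports are at distance at least $c$.*
2. *Under either law and on every grid, $\varepsilon\le e^{-\Theta_0/C}$.*

The proof is in Appendix D. Since $\mathsf W_c(\mu_+,\mu_-)=1$, a sampler that sees only $\mathcal M$ and $s$ has error at least $1/2$ on one of the two laws. This holds even if it evaluates $s$ everywhere. In particular, it applies to annealed Langevin dynamics with any number of steps.

To compare the two theorems, consider manifolds with $k\le2d$. Let $\Gamma_*$ be the infimum of the factors $\Gamma$ for which some such sampler always guarantees $\mathsf W_c(\hat\mu,\mu)\le\frac14+\Gamma\varepsilon$. For a sufficiently large absolute constant $C$, Theorems 5.1 and 5.2 give
$$\log\Gamma_*\asymp\frac{d^2c^2}{\tau^2}\qquad\text{whenever}\qquad C\,\frac{\tau\sqrt{\log d}}{d}\le c\le\frac{\tau}{C\sqrt d}. \tag{10}$$
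If $\Theta_0>d$ and $d$ is large, Theorem 5.2 applies with a larger reach and gives $\log\Gamma_*\gtrsim d$. Thus *a tangential loss that is polynomially small in $d$ suffices for all distributions if and only if $c=O(\tau\sqrt{\log d}/d)$.* In that range, Algorithm 1 also uses polynomially many evaluations.

## 6 Related work

**Decomposition of the score.** The closest work is [1], from which we take the tangential loss and the open problem. Its theorems are pointwise small-noise expansions. Rawal [10] expands the tangential target conditioned on the nearest point. The works [11, 12] use a decomposition of the score to study how it is learned, and [13] subtracts a known base score and learns the remainder. Subspace diffusion [14] omits the score orthogonal to a fixed subspace at high noise. We know of no earlier sampler that corrects for an unlearned normal score on a curved manifold, and of no earlier lower bound for this problem.

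**Convergence of diffusion samplers.** Our use of Girsanov's theorem follows [3], and the martingale bound on the discretization error follows [4, 5]. With the full score, [6] achieves polylogarithmic dependence on $1/\delta$. Khelifa, Turner and Venkataramanan [15] show that only the gradient part of the score error matters. That decomposition is different from ours, since a normal field can be a gradient. Intrinsic models [16] have polynomial guarantees [17], but require the score of the heat flow on $\mathcal M$.

**Branching and selection.** Representing nonlinear equations by decisions on a branching tree is an established idea. It appears in the ancestral selection graph [18], in voting models [19, 20], and in their connection with Bernoulli factories [21]. Lemma 3.2 is a rule of this type. Our contribution is to identify the missing normal score with such a nonlinearity, of integrable rate, and to prove stability under mean-square error.

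The consistency of a denoiser with its own samples is used as a training objective in [22]. Particle samplers such as [23] resample with known weights to condition a fully trained model. Our lower bound uses the soft-covering idea of Wyner [24] at two scales.

## 7 Limitations and future work

The results are theoretical, and the constants are large and unoptimized. For fixed $c$, Theorem 5.1 requires $\delta\ge\exp(k-\tau^2/(Cc^2))$, and its cost is polynomial in $1/\delta$. It assumes a known manifold of positive reach, which excludes meshes with sharp edges.

Theorem 5.2 concerns the amplification of score error on a specially constructed manifold. It does not bound the running time with exact scores, and particular manifolds such as $\mathrm{SO}(m)$ may admit larger thresholds. Determining those thresholds, and combining selection with the high-accuracy steps of [6], are natural next questions.

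## 8 Conclusion

At small noise, the normal component of the score need not be learned. Selection among branches of the reverse SDE recovers its effect from the tangential component and the geometry of the manifold. The worst-case amplification of the training error is exponential in $(dc/\tau)^2$, which fixes the noise level below which tangential training is sufficient.

## Appendix A. Proof of Theorem 4.1

**Preparation.** We work on continuous paths over $[u_0,u_K]$, with natural filtration $(\mathcal F_u)$. For $u\in[u_j,u_{j+1})$, write
$$x_u=Y_{u_j}/u_j,\quad \nu_u=\nu_{u,Y_u},\quad m_u=m(u,Y_u),\quad g_u=g_j(x_u,\cdot),\quad \bar g_u=\bar g_j(x_u,\cdot).$$
Put $R_u=R_j$, $\lambda_u=2R_u^2$ and $h_u=\nu_u(\bar g_u)$. Let $\mathcal S_u$ be the corresponding selection map, taken to be the identity if $R_u=0$. Finally, let $\hat Z=\pi_K(Y_{u_K}/u_K)$.

Consider three path laws, each with unit diffusion coefficient and $Y_{u_0}/u_0\sim p_{\sigma_0}$:

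- $\mathbb P$ has drift $m_u$;
- $\mathbb Q$ has drift $m_u-h_u$;
- $\hat{\mathbb P}$ has drift $D_j(x_u)$.

The first two drifts are bounded, and the third gives Gaussian shifts on each interval. The laws are therefore equivalent, with the usual Girsanov densities. Under each of them $(Y_u,x_u)$ is Markov, and we use its transition kernels to define conditional expectations.

Since $\int|h_u|^2du\le\rho$, we have $\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2\le e^\rho$. Thus, for every path functional $\Xi$,
$$\mathbb E_{\mathbb Q}|\Xi|\le e^{\rho/2}\big(\mathbb E_{\mathbb P}\Xi^2\big)^{1/2}. \tag{11}$$

**Proof of the first claim.** Each split adds two particles. The expected population at time $u$ is $\exp(2\int_{u_0}^u\lambda_v\,dv)\le e^{4\rho}$. Each living particle makes one evaluation at each of the $K$ grid times.

**Proof of the second claim.**

*Step 1: the drift error.* Let $e_u=D_j(x_u)-m_u+h_u$, and define
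$$I=\int|e_u|^2\,du,\qquad J=\int\big(\nu_u(|g_u-\bar g_u|)\big)^2du.$$
Evaluate $P_j$ and $\pi_j$ at $x_u$. We have $m_u=\pi_j+P_j(m_u-\pi_j)+\nu_u(g_u)$ and $\sigma_j^2P_j\nabla\log p_{\sigma_j}(x_u)=P_j(m_{u_j}-\pi_j)$. Hence
$$e_u=\sigma_j^2P_j\big(s(x_u,\sigma_j)-\nabla\log p_{\sigma_j}(x_u)\big)+P_j(m_{u_j}-m_u)-\nu_u(g_u-\bar g_u).$$

Under $\mathbb P$, realize $Y_u=uZ+W_u$, so that $\nu_u$ is the law of $Z$ given $\mathcal F_u$. The first term then has norm $\varepsilon$ in $L^2(\mathbb P\otimes du)$. For the last term, Jensen's inequality gives $\mathbb E_{\mathbb P}J\le\kappa^2$.

For the middle term, put $v_j=\mathbb E_{\mathbb P}|Z-m_{u_j}|^2$. Since $m_u$ is a martingale, $\mathbb E_{\mathbb P}|m_u-m_{u_j}|^2\le v_j-v_{j+1}$ on the $j$th interval. Summation by parts gives
$$\sum_{j<K}\Delta_j(v_j-v_{j+1})\le\gamma\Big(u_0v_0+\sum_{j=1}^{K-1}(u_j-u_{j-1})v_j\Big)\le b\gamma(1+\gamma K).$$
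Together with (11), these bounds and the terminal hypothesis yield
$$\begin{gathered}\mathbb E_{\mathbb Q}\sqrt I\le e^{\rho/2}\Big(\varepsilon+\kappa+\sqrt{b\gamma(1+\gamma K)}\Big),\qquad \mathbb E_{\mathbb Q}\sqrt J\le e^{\rho/2}\kappa,\\ \mathbb E_{\mathbb Q}\,\nu_{u_K}(|\cdot-\hat Z|)\le e^{\rho/2}\sqrt b\,\sigma_K .\end{gathered} \tag{12}$$

*Step 2: comparison of single paths.* Condition on $\mathcal F_u$. The density of $\hat{\mathbb P}$ with respect to $\mathbb Q$ is $L=\exp(N-I_u/2)$, where $N$ is the terminal value of a continuous $\mathbb Q$-local martingale started at zero, with quadratic variation $I_u=\int_u^{u_K}|e_v|^2dv\le I$. We have
$$(1-L)_+\le\min\{1,|N|+I_u/2\}\le|N|+\sqrt{I_u}.$$
Lenglart's inequality with exponent $1/2$ [25, Chapter IV, §4] gives $\mathbb E|N|\le3\,\mathbb E\sqrt{I_u}$. So, for every path functional $\Phi$ with values in $[0,1]$,
$$\big|\mathbb E_{\hat{\mathbb P}}[\Phi\mid\mathcal F_u]-\mathbb E_{\mathbb Q}[\Phi\mid\mathcal F_u]\big|\le4\,\mathbb E_{\mathbb Q}[\sqrt I\mid\mathcal F_u]. \tag{13}$$

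*Step 3: stability of selection.* Fix $u$ with $R=R_u>0$, and let $w=\mathsf W_\eta(\nu,\nu')$ for two laws $\nu,\nu'$. Draw three independent pairs $(z_i,z_i')$ from an optimal coupling. The map $\bar g_u$ is 1-Lipschitz and bounded by $R$, so
$$\mathbb E|\bar g_u(z_i)-\bar g_u(z_i')|\le(2R+\eta)w.$$
By (8), the two selection probabilities satisfy $\mathbb E|\alpha-\alpha'|\le(2+\eta/R)w$. Use one uniform variable for both decisions. The cases in which they agree contribute at most $2w$ to the transport cost. Therefore
$$\lambda_u\mathsf W_\eta(\mathcal S_u\nu,\mathcal S_u\nu')\le(8R_u^2+2\eta R_u)\,\mathsf W_\eta(\nu,\nu'). \tag{14}$$
This also holds when $R_u=0$.

*Step 4: two integral equations.* Let $\hat\nu_u$ be the law of the value returned by a particle in state $(Y_u,x_u)$ at time $u$. Put $\Lambda_v=\int_u^v\lambda_t\,dt$, and let $f$ take values in $[0,1]$. Conditioning on the first split gives
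$$\hat\nu_u(f)=\mathbb E_{\hat{\mathbb P}}\Big[e^{-\Lambda_{u_K}}f(\hat Z)+\int_u^{u_K}e^{-\Lambda_v}\lambda_v(\mathcal S_v\hat\nu_v)(f)\,dv\ \Big|\ \mathcal F_u\Big]. \tag{15}$$
The functional inside the expectation lies in $[0,1]$.

The true posterior satisfies almost the same equation. Clipping preserves direction, so $h_v$ lies in the range of $I-P_j(x_v)$. Under $\mathbb Q$, the argument for (7) and Lemma 3.2 give
$$d\nu_v(f)=-\big[\lambda_v(\mathcal S_v\nu_v-\nu_v)(f)+\zeta_v\big]dv+d(\text{martingale}), \tag{16}$$
where $\zeta_v=\operatorname{Cov}_{\nu_v}(f,\langle h_v,g_v-\bar g_v\rangle)$. The martingale has a bounded integrand because $\mu$ has bounded support. Also $|\zeta_v|\le R_v\nu_v(|g_v-\bar g_v|)$, so $\int|\zeta_v|\,dv\le\sqrt{\rho J}$. Applying the product rule to $e^{-\Lambda_v}\nu_v(f)$, we obtain
$$\nu_u(f)=\mathbb E_{\mathbb Q}\Big[e^{-\Lambda_{u_K}}\nu_{u_K}(f)+\int_u^{u_K}e^{-\Lambda_v}\big(\lambda_v(\mathcal S_v\nu_v)(f)+\zeta_v\big)dv\ \Big|\ \mathcal F_u\Big]. \tag{17}$$

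*Step 5: conclusion.* Let $w_u=\mathsf W_\eta(\hat\nu_u,\nu_u)\in[0,1]$. Use (13) to replace $\hat{\mathbb P}$ by $\mathbb Q$ in (15), and subtract (17). Applying (14) and taking the supremum over $\eta^{-1}$-Lipschitz $f$ gives
$$w_u\le\mathbb E_{\mathbb Q}\Big[4\sqrt I+\sqrt{\rho J}+\frac{\nu_{u_K}(|\cdot-\hat Z|)}{\eta}+\int_u^{u_K}(8R_v^2+2\eta R_v)w_v\,dv\ \Big|\ \mathcal F_u\Big].$$
Take expectations and apply Grönwall's inequality backward in time. This produces the factor $e^{8\rho+2\eta\rho'}$. By (12) and $4+\sqrt\rho\le5e^{\rho/2}$, the quantity $\mathbb E_{\mathbb Q}w_{u_0}$ is at most the second term of (9).

Now $\mathbb E_{\mathbb Q}\nu_{u_0}=\mu$, and $\mathsf W_\eta$ is jointly convex. The same bound therefore holds for the algorithm started from $p_{\sigma_0}$. Replacing $p_{\sigma_0}$ by $\mathcal N(0,\sigma_0^2I)$ costs at most $r_0/\sigma_0$ in total variation. This proves (9). ∎

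## Appendix B. Proof of Theorem 5.1

**Preparation.** Condition on $Z=z$, and put
$$U=\sup_{y\in\mathcal M\setminus\{z\}}\frac{\langle\xi,y-z\rangle}{|y-z|}.$$
Every unit tangent vector is a limit of such secants, so $U\ge0$. The variable $U$ is a 1-Lipschitz function of $\xi$ with mean at most $\sqrt k$. By Gaussian concentration, $T=\frac12(U-\sqrt k)_+^2$ satisfies $\Pr(T>t)\le e^{-t}$. Moreover $U^2\le2k+4T$.

For $y=\pi(X_\sigma)$, the inequality $|X_\sigma-y|\le|X_\sigma-z|$ gives $|y-z|^2\le2\sigma\langle\xi,y-z\rangle$. Thus $|y-z|\le2\sigma U$. With (3), we obtain
$$\mathbb E\big[|Z-\pi(X_\sigma)|^2\mid Z\big]\le24k\sigma^2,\qquad \operatorname{dist}(Z,A_\sigma(X_\sigma))\le\frac{4\sigma^2}{\tau}(k+2T). \tag{18}$$
Hence Theorem 4.1 applies with $b=24k$ whenever $\sigma_K<c$.

On any grid,
$$\sum_{j<K:\ \sigma_j<c}\Delta_j\sigma_j^4=\gamma\sum_{j<K:\ \sigma_j<c}\sigma_j^2\le2c^2. \tag{19}$$
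For $\sigma_j<c$, the excess of the distance in (18) over $R_j$ is at most $8\sigma_j^2\tau^{-1}(T-4k_\delta)_+$. For $\sigma_j\ge c$, the distance is zero. Since $\mathbb E(T-t)_+^2\le2e^{-t}$,
$$\rho\le\bar\rho:=2592\,\Theta,\qquad \kappa\le16\,(c/\tau)\,e^{-2k_\delta}. \tag{20}$$

**Proof of the first claim.** Put $\Gamma=15e^{9\bar\rho+\Theta}$, and choose
$$\sigma_0=\frac{4r_0}{\delta},\quad \sigma_*=\min\Big\{\frac{\eta^2}{c},\frac{c\,\delta^2}{1200^2\,\Gamma^2b}\Big\},\quad H=2+4\log\frac{\sigma_0}{\sigma_*},\quad \gamma=\frac{\delta^2}{16\Gamma^2bH}.$$
Let $K$ be the first index with $\sigma_K\le\sigma_*$. Since $\log(1+\gamma)\ge\gamma/2$, we have $1+\gamma K\le H$. Also $\sigma_K<c$, so every returned value lies on $\mathcal M$.

We apply Theorem 4.1 at the finer resolution $\eta'=\sqrt{c\sigma_K}/300\le\eta$. There are at most $4\gamma^{-1}\log(c/\sigma_K)$ indices $j<K$ with $\sigma_j<c$, and each contributes $36k_\delta\gamma/\tau$ to $\rho'$. Therefore
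$$2\eta'\rho'\le\sqrt\Theta\,\sqrt{\sigma_K/c}\,\log(c/\sigma_K)\le\sqrt\Theta\le1+\Theta .$$
The prefactor in (9) is thus at most $\Gamma$. By construction, each of
$$\frac{r_0}{\sigma_0},\qquad \Gamma\sqrt{b\gamma(1+\gamma K)},\qquad \frac{\Gamma\sqrt b\,\sigma_K}{\eta'}$$
is at most $\delta/4$.

The hypothesis on $c$ says that $\Theta\le k_\delta/C$. For large $C$, it implies $9\bar\rho+\Theta\le k_\delta$ and $c/\tau\le1/960$. Then (20) gives $\Gamma\kappa\le240(c/\tau)e^{-k_\delta}\le\delta/4$. Hence
$$\mathsf W_\eta(\hat\mu,\mu)\le\mathsf W_{\eta'}(\hat\mu,\mu)\le\delta+\Gamma\varepsilon.$$

**Proof of the second claim.** We have $K\le H/\gamma=16\Gamma^2bH^2/\delta^2$ and $H=O\big(\Theta+\log\frac{kr_0}{\delta\eta}\big)$. Multiplying by $e^{4\bar\rho}$ gives the stated bound. ∎

**The bound on the effective dimension.** This is a standard covering argument; compare [26]. Let $y\in\mathcal M$ and $t\le\tau/4$. By (3), the set $\mathcal M\cap B(y,t)$ lies within $t/8$ of a $d$-dimensional disk of radius $t$. It is therefore covered by $17^d$ balls of radius $t/2$ centered on $\mathcal M$. By iteration, for $0<a\le1$, the manifold has a cover by balls of radius $a^2\tau$ with log-cardinality at most $\log N+O(d\log(2/a))$.

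Fix $z\in\mathcal M$. The unit secants from $z$ to points within distance $a\tau$ lie within $a/2$ of the unit ball of $T_z\mathcal M$. Two more distant points in the same covering ball give secants that differ by at most $4a$. The secants thus have metric entropy at most $\log N+O(d\log(2/a))$ at scale $4a$. Dudley's entropy bound gives $k=O(d+\log N)$.

## Appendix C. Proof of Proposition 3.1

**Preparation.** Rescale so that $c=1$ and $\tau$ is large. Let $\mu=p\delta_{z_1}+(1-p)\delta_{z_2}$, where $|z_1-z_2|=a$, $p=e^{-3a^2}/8$, and $a\ge56$ is an absolute constant chosen below. The test function $f(z)=(1-|z-z_1|)_+$ equals the indicator of $z_1$ on the support of $\mu$.

Define $\mathbb Q$ as in Appendix A, using the radii of Theorem 5.1 with $\delta=1/\tau$. These radii serve only in the analysis. Since $k\le2$, (20) gives $\rho=O(\tau^{-2}\log^2\tau)$ and $\kappa=O(\tau^{-3})$.

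Up to its initial law, the plain sampler outputs $\hat Z$ under $\hat{\mathbb P}$. By (12), (13) and (16),
$$\mu(f)-\hat\mu(f)=\mathbb E_{\mathbb Q}\Psi+O(\tau^{-3})+o(1),\qquad \Psi=\int\operatorname{Cov}_{\nu_u}(f,\langle h_u,\bar g_u\rangle)\,du,$$
where $o(1)$ vanishes along the grids. Since $|\Psi|\le\rho$, replacing $\mathbb Q$ by $\mathbb P$ costs at most $\rho\sqrt{e^\rho-1}=O(\tau^{-3}\log^3\tau)$. It therefore suffices to prove $\mathbb E_{\mathbb P}\Psi\le-p/\tau^2$ for all grids far enough along the sequence.

**Proof of the estimate.** On the circle, $\bar g_u(z_i)$ is the inward unit normal multiplied by
$$G_i=\min\{R_u,\ |z_i-\pi(x_u)|^2/(2\tau)\}.$$
With $q_i=\nu_u(\{z_i\})$, the integrand of $\Psi$ is $q_1\Xi_u$, where
$$\Xi_u=q_2(q_1G_1+q_2G_2)(G_1-G_2).$$
Thus $\mathbb E_{\mathbb P}\Psi=p\int\mathbb E[\Xi_u\mid Z=z_1]\,du$. We have $(\Xi_u)_+\le G_1^2$. By (18) and (19), the positive part contributes at most $C_0/\tau^2$ to this integral, with $C_0$ independent of $a$.

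Now let $u\in(2,3)$, so that $1/3\le\sigma_j^2<1$. For large $\tau$, we have $R_u\ge a^2/\tau$. Given $Z=z_1$, (18) shows that $|z_1-\pi(x_u)|>a/4$ with probability at most $768/a^2\le1/4$. Also
$$\mathbb E[q_1/q_2\mid Z=z_1]=\frac{p}{1-p}\,e^{ua^2}\le\frac14 .$$
So, with conditional probability at least $1/2$, we have $q_2\ge1/2$, $G_1\le a^2/(32\tau)$ and $G_2\ge9a^2/(32\tau)$. On this event, $\Xi_u\le-a^4/(60\tau^2)$. Hence
$$\mathbb E_{\mathbb P}\Psi\le p\,(C_0-a^4/120)/\tau^2.$$
Choosing $a$ large completes the proof. ∎

## Appendix D. Proof of Theorem 5.2

We store a label in the normal coordinates. At high noise the label is blurred. At intermediate noise it is visible, but only in normal directions. At low noise the network reads the label from its input, so one network can serve both laws.

**Preparation.** Write $\phi_t=\mathcal N(0,tI)$. We use two elementary bounds in $\mathbb R^m$:

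- A standard Gaussian satisfies $\Pr(|\xi|\ge t)\le2^{m/2}e^{-t^2/4}$.
- A vector with density at most $(2\pi)^{-m/2}$ lies in a given ball of radius $t\sqrt m$ with probability at most $(t\sqrt e)^m$.

**Lemma D.1.** *Let $\vartheta=10^{-4}$, $m\ge1$ and $1\le J\le8^m$. There are disjoint sets $E_1,\dots,E_J\subset\mathbb R^m$, each of $4^m$ points, such that all the points have norm at most $6\sqrt m$ and mutual distances at least $\vartheta\sqrt m$, and*
$$\frac1J\sum_{i=1}^J\mathrm{KL}\big(\mathrm{Unif}(E_i)*\phi_1\,\big\|\,\phi_2\big)\le4\cdot2^{-m}.$$

*Proof.* Draw all the points independently from $\phi_1$. There are at most $32^m$ of them. The norm condition fails with probability at most $(32\sqrt2e^{-9})^m<1/4$. The distance condition fails with probability at most $(1024\,\vartheta\sqrt e)^m<1/4$. Since $\mathrm{KL}\le\chi^2$, each divergence has expectation at most
$$4^{-m}\int\frac{\mathbb E_{z\sim\phi_1}\phi_1(x-z)^2}{\phi_2(x)}\,dx=4^{-m}\cdot2^m.$$
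By Markov's inequality, the last condition fails with probability at most $1/4$. ∎

**Lemma D.2.** *Let $q$ be a Gaussian law with covariance at most $\lambda I$. For every law $p$ with finite second moment and every $t>0$,*
$$\mathbb E_{p*\phi_t}\big|\nabla\log(p*\phi_t)-\nabla\log(q*\phi_t)\big|^2\le2\lambda t^{-2}\,\mathrm{KL}(p\,\|\,q).$$

*Proof.* By Tweedie's formula, the difference of the scores is $t^{-1}$ times the difference of the posterior means. The posterior under $q$ is Gaussian with covariance at most $\lambda I$. The Donsker–Varadhan inequality, applied to linear functions, bounds the squared difference of the means by $2\lambda$ times the divergence between the posteriors. By the chain rule, the average of this divergence is at most $\mathrm{KL}(p\|q)$. ∎

**Construction and proof of the first claim.** The statement is invariant under scaling, so take $c=2\beta$ with $\beta=16/\vartheta$. All implied constants below are absolute. Put
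$$L=\vartheta\sqrt d/4,\qquad r=\lfloor\Theta_0/C_2\rfloor,\qquad n=d+r,$$
where $C_2$ is a large absolute constant. Since $\Theta_0\le d$, we can ensure $6\beta\sqrt r\le L/2$, and hence $r\le d$. Taking $C$ large compared with $C_2$ ensures $r\ge1$ and $3L\ge c$.

Apply Lemma D.1 with $m=r$ and $J=2$, and multiply the sets by $\beta$. This gives sets $V_\pm\subset\mathbb R^r$ whose points have norm at most $6\beta\sqrt r$ and mutual distances at least $16\sqrt r$, with
$$\mathrm{KL}\big(\mathrm{Unif}(V_\pm)*\phi_{\beta^2}\,\big\|\,\phi_{2\beta^2}\big)\le8\cdot2^{-r}. \tag{21}$$

Apply the lemma again with $m=d$ and $J=2\cdot4^r$. This gives a set $E_v\subset\mathbb R^d$ for each $v\in V_+\cup V_-$. We call the points of these sets *centers*. They are at least $4L$ apart.

Let $\alpha_v$ be $\mathrm{Unif}(E_v)$ convolved with a smooth density supported in a centered ball of radius at most $L/2$. Divergence from $\phi_2$ is convex, and it is continuous under translations. If the ball is small enough, then
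$$4^{-r}\sum_{v\in V_\pm}\mathrm{KL}(\alpha_v*\phi_1\,\|\,\phi_2)\le9\cdot2^{-d}. \tag{22}$$

Fix a smooth function $\psi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. Write $x=(x',x'')\in\mathbb R^d\times\mathbb R^r$, and define
$$F(x')=\sum_v\sum_{w\in E_v}v\,\psi\Big(\frac{|x'-w|^2}{L^2}\Big),\qquad \mathcal M=\{x:x''=F(x')\},\qquad \mu_\pm=4^{-r}\sum_{v\in V_\pm}\alpha_v\otimes\delta_v .$$

The bumps have disjoint supports. The second derivative of $F$ along any unit direction therefore has norm at most $C_1\sqrt r/d$, with $C_1$ absolute and independent of $C_2$. Taylor's formula and (3) show that the reach is at least $d/(C_1\sqrt r)$. This is at least $\tau=dc/\sqrt{\Theta_0}$ once $C_2\ge C_1^2c^2$.

Since $F=v$ within distance $L/2$ of $E_v$, the laws $\mu_\pm$ have smooth densities on $\mathcal M$. Their supports have radius $O(\sqrt d)$ and are at least $3L\ge c$ apart.

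**Proof of the second claim.** Let $p^\pm_\sigma=\mu_\pm*\phi_{\sigma^2}$. For $\sigma\ge2$, take
$$s(x,\sigma)=-\Big(\frac{x'}{1+\sigma^2},\ \frac{x''}{\beta^2+\sigma^2}\Big).$$
For $\sigma<2$, take $s=\nabla\log p^+_\sigma$ if $x''$ is closer to $V_+$ than to $V_-$, and $s=\nabla\log p^-_\sigma$ otherwise. We bound $\ell(\sigma)$ under either law in three ranges.

*High noise, $\sigma\ge c$.* Let $q=\phi_{1+\beta^2}\otimes\phi_{2\beta^2}$. Under $p^\pm_\beta$, the conditional law of $x'$ given $x''$ is a mixture of the laws $\alpha_v*\phi_{\beta^2}$, with weights that average to $4^{-r}$. The chain rule, convexity and data processing, together with (21) and (22), give
$$\mathrm{KL}(p^\pm_\beta\,\|\,q)\le8\cdot2^{-r}+9\cdot2^{-d}.$$
Apply Lemma D.2 with $t=\sigma^2-\beta^2\ge\frac34\sigma^2$. It gives $\ell(\sigma)=O(2^{-r}\sigma^{-2})$.

*Intermediate noise, $2\le\sigma<c$.* Let $\mathcal G$ be the event that $x'$ is farther than $2L$ from every center and $|x''|\le L$. On $\mathcal G$, the point $(x',0)$ lies on $\mathcal M$ at distance $|x''|\le L$ from $x$. Every other point at height zero is farther from $x$, and every point above a bump is at distance more than $L$. Hence $\pi(x)=(x',0)$, and $P_\sigma(x)$ projects onto the first $d$ coordinates.

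The two elementary bounds and the inequality $6\beta\sqrt r\le L/2$ give
$$\Pr(\mathcal G^c)\le32^d(\vartheta\sqrt e/2)^d+2^{r/2}e^{-L^2/(16c^2)}\le2^{-d}+e^{-L^2/(32c^2)}.$$
Both $s(X_\sigma,\sigma)$ and the true score have fourth moment $O(d^2)$. By Cauchy–Schwarz, the event $\mathcal G^c$ contributes $O(d\,e^{-d/C_3})$ to $\ell(\sigma)$, for an absolute constant $C_3$.

On $\mathcal G$, only the first $d$ coordinates of the error count. The vector $\nabla_{x'}\log p^\pm_\sigma(x)$ is the posterior average over $v$ of $\nabla\log(\alpha_v*\phi_{\sigma^2})(x')$. By Jensen's inequality, the contribution of $\mathcal G$ is at most
$$\sigma^2\,4^{-r}\sum_{v\in V_\pm}\mathbb E_{\alpha_v*\phi_{\sigma^2}}\Big|\nabla\log(\alpha_v*\phi_{\sigma^2})(x')+\frac{x'}{1+\sigma^2}\Big|^2.$$
This is $O(2^{-d})$, by (22) and Lemma D.2 with $t=\sigma^2-1$.

*Low noise, $\sigma<2$.* The network equals the true score unless the noise in $x''$ has norm at least $8\sqrt r$. This event has probability at most
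$$2^{r/2}e^{-16r/\sigma^2}\le e^{-r}e^{-8/\sigma^2}.$$
By Tweedie's formula and the bound on the supports, the two scores differ everywhere by $O(\sqrt d/\sigma^2)$. Hence
$$\ell(\sigma)=O\big(d\,\sigma^{-2}e^{-r}e^{-8/\sigma^2}\big)=O(d\,e^{-r}\sigma^2).$$

Combining the three ranges, there is an absolute constant $C_4$ such that
$$\ell(\sigma)\le C_4\,d\,e^{-r/C_4}\min\{\sigma^2,\sigma^{-2}\}\qquad\text{for all }\sigma>0 .$$
Every grid satisfies $\gamma\sum_j\min\{\sigma_j^2,\sigma_j^{-2}\}\le4$, so $\varepsilon^2\le4C_4\,d\,e^{-r/C_4}$. Finally, $r\ge\Theta_0/(2C_2)$ and $\Theta_0\ge C\log d$. For $C$ large enough, this gives $\varepsilon\le e^{-\Theta_0/C}$. ∎
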